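# The worst-case convergence factor per solve of deterministic fixed-shift methods for nonlinear eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infinite bi-Lanczos method treats a nonlinear eigenvalue problem (NEP) with a single factorization. We determine how fast a deterministic method with the same access to the problem can converge per linear solve, locally, in exact arithmetic and in the worst case. The NEP has $d+1$ terms, and its $d$-parameter pencil, bordered by the starting vectors, has a bounded inverse on a given compact set $K\subset\mathbb C^d$. In the limit where the bounds defining this class grow, the optimal factor $\kappa$ is the value of an extremal problem for ideals of finite codimension. For every $K$ with $\kappa<1$, restarted Taylor expansions along suitable polynomial curves come arbitrarily close to this factor. Examples show that counting polynomial degrees can underestimate the number of solves by any constant factor, and that the infinite bi-Lanczos method can stagnate for about $n/4$ steps on problems of size $n$ although $\kappa$ is arbitrarily small.

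## 1. Introduction

Let
$$M(\lambda)=M_0+f_1(\lambda)M_1+\dots+f_d(\lambda)M_d\in\mathbb C^{n\times n},$$
where $f=(f_1,\dots,f_d)$ is analytic in a domain containing the shift $0$, $f(0)=0$, and $M_0$ is invertible. We consider the computation of an eigentriplet,
$$M(\lambda)x=0,\qquad M(\lambda)^*y=0 .$$
Many methods for this problem factorize only $M(0)$. Among them are residual inverse iteration [14], the nonlinear Arnoldi method with a fixed shift [18], the infinite Arnoldi method [10], and the infinite bi-Lanczos method of Gaaf and Jarlebring [6]. We ask how much can be gained over the last of these with the same operations.

Convergence factors are known for several individual methods; see [8, 9]. For linear problems, optimal factors are described by potential theory [5, 15], and lower bounds for all deterministic methods go back to Nemirovsky and Yudin [13]. Recent lower bounds for linear systems cover randomized methods as well. They are sharp up to a constant factor in the number of products, in terms of the condition number [4] or, for one-sided methods, of a set containing the spectrum [3]. These two bounds concern one matrix and rest on the degree of an approximating polynomial. With several noncommuting matrices, the degree of a polynomial no longer determines the cost of applying it. We know of no earlier sharp bound on the number of single solves in that situation.

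The idea of this paper can be explained as follows. Put
$$A_i:=-M_0^{-1}M_i,\qquad L(z):=I-\sum_{i=1}^d z_iA_i,\qquad T(\lambda):=L(f(\lambda)),\qquad w:=M_0^*y,$$
so that $T(\lambda)x=0$ and $w^*T(\lambda)=0$. The vectors stored by the infinite bi-Lanczos method are built from the Taylor coefficients of $L^{-1}$ along the curve $z=f(\lambda)$, applied to the starting vectors. Each coefficient costs one solve. The same is true along any other curve through the origin of $\mathbb C^d$. A general method need not follow a curve, and may choose each right-hand side adaptively. We show that, for deterministic methods, this extra freedom does not improve the worst-case convergence factor.

More precisely, suppose that the eigenvalue is close to $\lambda_0$, and that the inverse of the bordered pencil is bounded by $C$ on a compact set $K$ containing $0$ and $f(\lambda_0)$. We associate a number $\kappa\in(0,1]$ with $K$ and $f(\lambda_0)$. After $k$ solves with $M(0)$ and $\tilde k$ solves with $M(0)^*$, we compare the errors in $x$, $w$ and $\lambda$ with
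$$\theta^{k},\qquad \theta^{\tilde k},\qquad \theta^{k+\tilde k}. \tag{1.1}$$

- If $\kappa<\theta<1$, then for every $C$ and all sufficiently accurate starting values, restarted expansions along a polynomial curve attain (1.1) up to a constant (Theorem 3.2).
- If $\theta<\kappa$ and $C$ is large enough, then no deterministic method in the sense of Definition 2.2 improves on (1.1) by more than a constant in the worst case. Here $n$ grows linearly with the number of queries (Theorem 4.1).

Section 2 defines $\kappa$ by means of ideals and proves that curves give the same value. Section 3 derives the method, and Section 4 the lower bound. Section 5 contains the examples, and a short discussion closes the paper.

Throughout, $\|\cdot\|$ is the 2-norm, $\|h\|_K=\max_K|h|$, and $\mathbb D$ is the open unit disk. A tilde marks quantities associated with the left eigenvector. The positive constants $\Gamma$ and $c$ may change from line to line, but never depend on $n$ or on the number of queries.

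## 2. Reformulation as an extremal problem

We fix $f$, a point $\lambda_0$ with $z_0:=f(\lambda_0)\ne0$ and $f'(\lambda_0)\neq0$, and a compact set $K\subset\mathbb C^d$ containing $0$ and $z_0$. Nothing else is assumed about $K$.

**Definition 2.1 (Problems).** The class $\mathcal P(K,C,\delta)$ consists of the NEPs of any size, together with unit starting vectors $x_0,w_0$, that satisfy the following conditions.

- (P1) $\|A_i\|\le C$ for all $i$, and $\|B(z)^{-1}\|\le C$ for all $z\in K$, where
$$B(z):=\begin{bmatrix}L(z)&x_0\\ w_0^*&0\end{bmatrix}.$$
- (P2) $|w_0^*T'(\lambda_0)x_0|\ge 1/C$.
- (P3) $T$ has an eigentriplet $(\lambda,x,w)$, called the target, with $w_0^*(x-x_0)=x_0^*(w-w_0)=0$ and
$$|\lambda-\lambda_0|,\ \|x-x_0\|,\ \|w-w_0\|\le\delta .$$

The border deflates the target. Thus (P1) plays the role of an enclosure of the unwanted pseudospectrum of a linear problem.

**Definition 2.2 (Methods).** A method with budget $(k,\tilde k,\nu)$ knows the class, $n$, $M_0$, $x_0$ and $w_0$. It learns about the $A_i$ only through

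- at most $k$ *right calls* $(p_1,\dots,p_d)\mapsto\sum_iA_ip_i$,
- at most $\tilde k$ *left calls* $(p_1,\dots,p_d)\mapsto\sum_iA_i^*p_i$,
- at most $\nu$ *scalar products* $(i,p,q)\mapsto q^*A_ip$.

The queries may come in any order. Each query, and the output $(\hat\lambda,\hat x,\hat w)$, is an arbitrary deterministic function of the data and the earlier answers.

These are the operations of [6, Section 3.6]. A right call is a linear combination of products followed by one solve with $M(0)$. If left vectors are stored as in [6, Section 3.5], then a left call requires one solve with $M(0)^*$ and a scalar product requires none. A step of the infinite bi-Lanczos method makes one call of each kind.

We now define $\kappa$. Let $\mathcal O=\mathbb C[[z_1,\dots,z_d]]$ be the ring of formal power series, with maximal ideal $\mathfrak m$. Let $\mathcal R\subset\mathcal O$ consist of the rational functions $P/Q$ where $Q$ has no zero on $K$. For an ideal $\mathcal I\subset\mathcal O$ of finite codimension, set
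$$E(\mathcal I):=\sup\{|h(z_0)|:\ h\in\mathcal R\cap\mathcal I,\ \|h\|_K\le1\},\qquad E_m:=\inf_{\operatorname{codim}\mathcal I=m}E(\mathcal I).$$

Let $\mathcal I$ have codimension $m$. By Nakayama's lemma, the ideals $\mathcal I+\mathfrak m^N$ decrease strictly until they reach $\mathcal I$. Hence
$$\mathfrak m^m\subset\mathcal I,\qquad \operatorname{codim}(\mathcal I+\mathfrak m^N)\ge\min(N,m). \tag{2.1}$$
A composition series of $\mathcal O/\mathcal I$ gives ideals containing $\mathcal I$ of every smaller codimension. A hyperplane of $\mathcal I$ containing $\mathfrak m\mathcal I$ is an ideal of codimension $m+1$. In particular, $E_m$ is nonincreasing.

**Lemma 2.3 (The factor $\kappa$).** *If $\mathcal I\subset\mathcal J$ have codimensions $m$ and $j$, then*
$$E(\mathcal I)\ge E(\mathcal J)\,E_{m-j}. \tag{2.2}$$
*Moreover, the following limit exists:*
$$\kappa:=\lim_{m\to\infty}E_m^{1/m}=\sup_{m\ge1}E_m^{1/m}\in(0,1].$$

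*Proof.* Let $h\in\mathcal R\cap\mathcal J$ with $\|h\|_K\le1$, and put $\mathcal I'=\{g\in\mathcal O: gh\in\mathcal I\}$. Multiplication by $h$ embeds $\mathcal O/\mathcal I'$ into $\mathcal J/\mathcal I$, so $\operatorname{codim}\mathcal I'\le m-j$. The products $gh$ with $g\in\mathcal R\cap\mathcal I'$ show that $E(\mathcal I)\ge|h(z_0)|E_{m-j}$. This proves (2.2).

It follows that $E_m\ge E_jE_{m-j}$. Also $E_m\le1$ because $z_0\in K$, and a linear function $h$ shows that $E_1>0$. Fekete's lemma gives the second claim. $\square$

For a curve $\gamma(t)=\sum_{q\ge1}\gamma_qt^q$ with $\gamma_q\in\mathbb C^d$, define
$$\mathcal I_{\gamma,j}:=\{h\in\mathcal O:\ h(\gamma(t))=O(t^j)\}.$$
This ideal has codimension at most $j$. It depends only on $\gamma_1,\dots,\gamma_{j-1}$, so $\gamma$ may be taken to be a polynomial.

We will show that these special ideals already determine $\kappa$. A related fact for $d=2$ is Briançon's theorem [2] that every ideal of finite codimension is a limit of such ideals. Our argument works for every $d$. The use of ultraproducts to pass from truncated to formal solutions is taken from [1].

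**Lemma 2.4 (Curve selection).** *Let $\mathcal I_1,\mathcal I_2,\dots$ be ideals whose codimensions are finite and tend to infinity. There is an integer $\Delta\ge0$ such that, for every $j$, there are an index $r$ and a polynomial curve $\gamma$ with*
$$\mathcal I_r\subset\mathcal I_{\gamma,j},\qquad\operatorname{codim}\mathcal I_{\gamma,j}\ge j-\Delta .$$

*Proof.* Fix a nonprincipal ultrafilter on the indices $r$; "almost all" refers to this ultrafilter. The corresponding ultrapower $\mathbb F$ of $\mathbb C$ is an algebraically closed field.

Let $J_{r,N}$ be the image of $\mathcal I_r$ in the finite-dimensional algebra $\mathbb C[z]/\mathfrak m^N$. The ultraproduct $J_N$ of these spaces is an ideal of $\mathbb F[z]/\mathfrak m^N$. By (2.1), its codimension is at least $N$. Truncation maps $J_{N+1}$ onto $J_N$. The inverse limit is therefore an ideal $J\subset\mathbb F[[z]]$ that maps onto every $J_N$.

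The Noetherian local ring $\mathbb F[[z]]/J$ has infinite dimension over $\mathbb F$, so it is not Artinian. Hence $J$ is contained in a prime ideal $\mathfrak p$ such that $D=\mathbb F[[z]]/\mathfrak p$ has Krull dimension one.

The integral closure of a complete Noetherian local domain is a finite module over it, and is again a complete Noetherian local domain [7, Theorem 4.3.4]. The integral closure of $D$ is thus a complete discrete valuation ring with residue field $\mathbb F$, that is, $\mathbb F[[t]]$. The quotient $\mathbb F[[t]]/D$ is a finitely generated torsion module over $D$. It therefore has a finite dimension $\Delta$ over $\mathbb F$.

The local homomorphism $\mathbb F[[z]]\to\mathbb F[[t]]$ is the substitution of a formal curve $z=\gamma_\infty(t)$ with $\gamma_\infty(0)=0$. For each $j$, the induced map
$$\mathbb F[z]/\mathfrak m^j\to\mathbb F[t]/(t^j)$$
annihilates $J_j$ and has rank at least $j-\Delta$.

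Choose spanning sets of a fixed cardinality for the spaces $J_{r,j}$. Represent the coefficients of $\gamma_\infty$ of order less than $j$ by sequences of complex vectors, which defines polynomial curves $\gamma^{(r)}$. The two properties just found amount to finitely many polynomial identities and the nonvanishing of one minor. They consequently hold for $\gamma^{(r)}$ and $J_{r,j}$ for almost all $r$. Any such $r$ proves the lemma. $\square$

**Theorem 2.5 (Curves determine $\kappa$).** *With the infimum taken over polynomial curves with $\gamma(0)=0$,*
$$\kappa=\lim_{j\to\infty}\Big(\inf_\gamma E(\mathcal I_{\gamma,j})\Big)^{1/j}.$$

*Proof.* We have $E_j\le E(\mathcal I_{\gamma,j})\le1$. It remains to bound the upper limit by an arbitrary $\theta$ with $\kappa<\theta<1$.

The positive sequence $E_m\theta^{-m}$ tends to zero. Hence there are infinitely many $m$ such that
$$E_m\theta^{-m}\le E_i\theta^{-i}\qquad(0\le i\le m).$$
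For each such $m$, choose an ideal $\mathcal I_m$ of codimension $m$ with $E(\mathcal I_m)\le2E_m$. By (2.2), *every* ideal $\mathcal J\supset\mathcal I_m$ satisfies
$$E(\mathcal J)\le \frac{2E_m}{E_{m-\operatorname{codim}\mathcal J}}\le2\theta^{\operatorname{codim}\mathcal J}.$$
Apply Lemma 2.4 to the ideals $\mathcal I_m$. For every $j$ it gives a curve with $E(\mathcal I_{\gamma,j})\le2\theta^{j-\Delta}$, where $\Delta$ is independent of $j$. $\square$

## 3. Derivation of a method that approaches the factor $\kappa$

### 3.1. Expansion along a curve

Let $Y_0,Y_1,\dots$ be the Taylor coefficients of $B(\gamma(t))^{-1}r$, where $r\in\mathbb C^{n+1}$. Comparing coefficients gives
$$Y_0=B(0)^{-1}r,\qquad Y_q=B(0)^{-1}\sum_{i=1}^d\begin{bmatrix}A_i&0\\0&0\end{bmatrix}\sum_{p=1}^q(\gamma_p)_i\,Y_{q-p}. \tag{3.1}$$
The matrix $B(0)$ is known, so each $Y_q$ with $q\ge1$ costs one right call. Formula (3.1) is the action of the infinite companion matrix, in the representation of [6, Section 3.5], for the auxiliary NEP $B(\gamma(t))$.

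The next lemma is an instance of the standard duality of optimal recovery [12].

**Lemma 3.1 (Weights).** *For every $\gamma$ and $j$ there are $c_0,\dots,c_{j-1}\in\mathbb C$ such that, for every problem satisfying (P1) and every $r$,*
$$\Big\|B(z_0)^{-1}r-\sum_{q<j}c_qY_q\Big\|\le C\,E(\mathcal I_{\gamma,j})\,\|r\| .$$

*Proof.* On $\mathcal R\cap\mathcal I_{\gamma,j}$, the functional $h\mapsto h(z_0)$ is bounded by the seminorm $E(\mathcal I_{\gamma,j})\|h\|_K$. The Hahn–Banach theorem extends it to a functional $\Lambda$ on $\mathcal R$ with the same bound.

The difference $h(z_0)-\Lambda h$ vanishes whenever the first $j$ Taylor coefficients of $h\circ\gamma$ vanish. It is therefore a linear combination of these coefficients, and we let $c_q$ be the weights. Now take $h(z)=u^*B(z)^{-1}r$ for an arbitrary unit vector $u$. This function belongs to $\mathcal R$, and $\|h\|_K\le C\|r\|$. $\square$

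### 3.2. The restarted method

We use Lemma 3.1 as the inner solver of a quasi-Newton iteration of the kind studied in [9].

---

**Algorithm 1: Restarted expansion along a curve**

**Input:** A curve $\gamma$, an order $j$, the weights of Lemma 3.1, and $(\hat\lambda,\hat x)=(\lambda_0,x_0)$.

**Output:** An approximate right eigenpair $(\hat\lambda,\hat x)$.

Repeat $\lfloor k/j\rfloor$ times:

1. $\Delta\lambda=w_0^*T(\hat\lambda)\hat x\,/\,w_0^*T'(\lambda_0)x_0$.
2. $r=\begin{bmatrix}T(\hat\lambda)\hat x-\Delta\lambda\,T'(\lambda_0)x_0\\ w_0^*(\hat x-x_0)\end{bmatrix}$.
3. Compute $Y_0,\dots,Y_{j-1}$ by (3.1).
4. Let $\Delta x$ consist of the first $n$ entries of $\sum_{q<j}c_qY_q$.
5. $\hat x:=\hat x-\Delta x$ and $\hat\lambda:=\hat\lambda-\Delta\lambda$.

---

Step 1 needs only scalar products, step 2 needs one right call, and step 3 needs $j-1$ right calls. The algorithm thus makes at most $k$ calls, and it stores $j+O(d)$ vectors.

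**Theorem 3.2 (Upper bound).** *Let $\kappa<\theta<1$ and $C>0$. There are $\delta_1,\Gamma>0$ with the following property. For all $k,\tilde k\ge0$ there is a method with budget $(k,\tilde k,\nu)$, where $\nu\le\Gamma(k+\tilde k+1)$, such that*
$$\|\hat x-x\|\le\Gamma\theta^k,\qquad\|\hat w-w\|\le\Gamma\theta^{\tilde k},\qquad|\hat\lambda-\lambda|\le\Gamma\theta^{k+\tilde k}$$
*for every problem in $\mathcal P(K,C,\delta)$ with $\delta\le\delta_1$.*

*Proof.* Consider one cycle of Algorithm 1. Put $\xi=\hat x-x$ and $\mu=\hat\lambda-\lambda$. Assume that $\eta:=\|\xi\|+|\mu|\le2\delta$, as is true initially. For small $\delta$, Taylor's formula gives
$$T(\hat\lambda)\hat x=T(\lambda_0)\xi+\mu T'(\lambda_0)x_0+O(\delta\eta).$$
The implied constants depend only on $f$, $\lambda_0$ and $C$. Since $w_0^*T(\lambda_0)=O(\delta)$, condition (P2) yields $\Delta\lambda=\mu+O(\delta\eta)$. By the normalization in (P3),
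$$r=B(z_0)\begin{bmatrix}\xi\\0\end{bmatrix}+O(\delta\eta).$$
Lemma 3.1 now shows that the error after the cycle is at most $\Gamma_0(\delta+E(\mathcal I_{\gamma,j}))\eta$, where $\Gamma_0$ is independent of $\gamma$ and $j$.

By Theorem 2.5, we can choose $j$ and $\gamma$ with $\Gamma_0E(\mathcal I_{\gamma,j})\le\theta^j/2$. Then choose $\delta_1$ small, with $\Gamma_0\delta_1\le\theta^j/2$. Each cycle reduces $\eta$ by at least the factor $\theta^j$, so $\|\hat x-x\|\le2\delta\theta^{k-j}$.

For $\hat w$, apply the same algorithm to the matrices $A_i^T$ with right and left starting vectors $\bar w_0$ and $\bar x_0$. The bordered matrix is then $B^T$, and the required calls are conjugates of left calls.

Finally, $d$ scalar products determine the function $\varphi(\zeta)=\hat w^*T(\zeta)\hat x$. Redefine $\hat\lambda$ as a minimizer of $|\varphi|$ on the disk $|\zeta-\lambda_0|\le\delta$. On this disk, $\varphi'=w_0^*T'(\lambda_0)x_0+O(\delta)$. For small $\delta_1$ we therefore have
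$$\frac{|\hat\lambda-\lambda|}{2C}\le|\varphi(\hat\lambda)-\varphi(\lambda)|\le2|\varphi(\lambda)|=2\,|(\hat w-w)^*T(\lambda)(\hat x-x)| .$$
This proves the third bound. $\square$

## 4. Derivation of the lower bound

**Theorem 4.1 (Lower bound).** *Let $0<\theta<\kappa$. There is a constant $C$ such that, for every sufficiently small $\delta>0$, there is $c>0$ with the following property. For every method with budget $(k,\tilde k,\nu)$, there is a problem in $\mathcal P(K,C,\delta)$ with $M_0=I$ and $n\le C(k+\tilde k+\nu+1)$ on which, simultaneously,*
$$\|\hat x-x\|\ge c\,\theta^k,\qquad\|\hat w-w\|\ge c\,\theta^{\tilde k},\qquad|\hat\lambda-\lambda|\ge c\,\theta^{k+\tilde k}.$$

The hard problem is a chain of blocks. We let the method spend $m$ calls in a block, and show that these calls define an ideal of codimension at most $m+1$. Only then do we choose the transfer function of the block. Taking it from this ideal ensures that none of the $m$ calls has reached the next block.

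We fix a linear form $\ell$ on $\mathbb C^d$ with $\ell(z_0)=1$ and $\ell(f'(\lambda_0))\ne0$.

### 4.1. From calls to ideals

Let $\mathcal F$ be the space of finite linear combinations of words in the letters $1,\dots,d$, with the words as an orthonormal basis. Let $\mathcal F_N$ be spanned by the words of length at most $N$, and let $\varnothing$ be the empty word. The operator $S_i$ prefixes the letter $i$. Its transpose $S_i^T$ removes an initial $i$ and annihilates all other words.

For $\psi=\sum_\omega\psi_\omega\,\omega$, put $P_\psi(z)=\sum_\omega\psi_\omega z^\omega$, where $z^{i_1\cdots i_q}=z_{i_1}\cdots z_{i_q}$ is an ordinary commutative monomial.

We call a subspace $V\subset\mathcal F_m$ *admissible* if
$$\dim V\le m+1,\qquad\varnothing\in V,\qquad S_i^TV\subset V\quad(1\le i\le d).$$
Measuring a noncommutative computation by the dimension of such a space is an idea of Nisan [16].

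**Lemma 4.2 (Choice of a block).** *Let $0<\theta<\kappa$. There are integers $N\ge m\ge1$ and a constant $\Gamma$ such that every admissible $V\subset\mathcal F_m$ has a pair $\psi,\chi\in\mathcal F_N$ with the following properties.*

- *(i) $\psi^Tv=0$ for all $v\in V$, and $\chi^T\varnothing=0$.*
- *(ii) $\|\psi\|,\|\chi\|\le\Gamma$, and $Q:=1-P_\chi$ satisfies $|Q|\ge1/\Gamma$ on $K$.*
- *(iii) $H:=\ell P_\psi/Q$ satisfies $\|H\|_K<1/2$ and $|H(z_0)|>2\theta^m$.*

*Proof.* Choose $m$ so large that $E_{m+1}>12\|\ell\|_K\theta^m$. For an admissible $V$, let
$$\mathcal I_0=\{P_\psi:\ \psi\in\mathcal F,\ \psi^Tv=0\text{ for all }v\in V\}\subset\mathbb C[z].$$
If $\psi$ annihilates $V$, then so does $S_i\psi$, and $P_{S_i\psi}=z_iP_\psi$. Hence $\mathcal I_0$ is an ideal. Its codimension is at most $m+1$, because $\psi\mapsto P_\psi$ is onto. It contains all monomials of degree greater than $m$. Thus $\mathcal I=\mathcal I_0+\mathfrak m^{m+1}$ is an ideal of $\mathcal O$ of the same codimension, and $\mathcal I\cap\mathbb C[z]=\mathcal I_0$.

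By the definition of $E_{m+1}$, there is $P/Q\in\mathcal R\cap\mathcal I$ with $Q(0)=1$ and
$$\|P/Q\|_K\le\frac1{3\|\ell\|_K},\qquad|(P/Q)(z_0)|\ge\frac{E_{m+1}}{6\|\ell\|_K}>2\theta^m .$$
Then $P\in\mathcal I_0$, so $P=P_\psi$ for some $\psi$ annihilating $V$. Choose $\chi$ with $P_\chi=1-Q$. This gives (i) and (iii).

It remains to make $N$ and $\Gamma$ uniform. The admissible spaces form a closed subset of a finite union of Grassmannians, and hence a compact set. For $V'$ near $V$, subtract from $\psi$ its orthogonal projection onto the complex conjugate of $V'$, and keep $\chi$. The new pair satisfies (i) for $V'$ and depends continuously on $V'$. The strict inequalities (iii) therefore persist in a neighborhood of $V$. Finitely many such neighborhoods cover all admissible spaces, which gives $N$ and (ii). $\square$

### 4.2. Four problems with separated targets

From now on, $S_i$ denotes its compression to $\mathcal F_N$, and $S(z)=\sum_iz_iS_i$. A pair from Lemma 4.2 defines a pencil on $\mathcal G=\mathcal F_N\oplus\mathcal F_N$, with an input vector and an output vector:
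$$G(z)=I-\begin{bmatrix}S(z)&0\\ \varnothing\,\psi^TS(z)&S(z)+\varnothing\,\chi^TS(z)\end{bmatrix},\qquad v=\begin{bmatrix}\varnothing\\0\end{bmatrix},\qquad o=\begin{bmatrix}0\\\varnothing\end{bmatrix}.$$
We have $(I-S(z))^{-1}\varnothing=\sum_{|\omega|\le N}z^\omega\omega$ and $\psi^T\varnothing=\chi^T\varnothing=0$. The Sherman–Morrison formula therefore gives
$$o^TG^{-1}v=P_\psi/Q,\qquad o^TG^{-1}o=1/Q .$$

The polynomials $P_\psi$ and $Q$ have bounded degrees and coefficients. Hence there is a closed disk $D_0$ centered at $\lambda_0$, independent of the pair, on which
$$\theta^m\le|H\circ f|\le\tfrac34,\qquad|Q\circ f|\ge c,\qquad\tfrac12\le|\ell\circ f|\le2,\qquad|1-\ell(f(\lambda))|\ge c|\lambda-\lambda_0| . \tag{4.1}$$
Since $S(z)$ is nilpotent, the Sherman–Morrison formula also bounds $G^{-1}$ uniformly on $K\cup f(D_0)$.

Take $a\ge1$ such blocks $G_1,\dots,G_a$ on spaces $\mathcal G_1,\dots,\mathcal G_a$. Let $R(z)$ be the block lower bidiagonal pencil with diagonal blocks $G_j$ and subdiagonal blocks $-\ell\,v_{j+1}o_j^T$. For $j>i$, the $(j,i)$ block of $R^{-1}$ is
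$$\ell\,H_{j-1}\cdots H_{i+1}\;G_j^{-1}v_j\,o_i^TG_i^{-1}.$$
These blocks decay geometrically in $j-i$. So $R^{-1}$ is bounded on $K\cup f(D_0)$, independently of $a$. With $\Pi=H_1\cdots H_a$,
$$\ell\,o_a^TR^{-1}v_1=\Pi,\qquad o_a^TR^{-1}o_a=1/Q_a. \tag{4.2}$$

Let $\tilde R$ be a second chain of this kind, with $b\ge1$ blocks. For $0<\sigma\le1$ and $\tau\in\{1,-1,\mathrm i,-\mathrm i\}$, define
$$L_\tau(z)=I-\sum_iz_iA_i^\tau:=\begin{bmatrix}1-\ell&0&-\sigma\ell\,\tilde v_1^T\\-\sigma\ell\,v_1&R&0\\0&-\tau\ell\,\tilde o_b\,o_a^T&\tilde R^T\end{bmatrix}\oplus I_{\mathcal Z}. \tag{4.3}$$
Here $\mathcal Z$ is an additional space on which all $A_i^\tau$ vanish. Both starting vectors are the first unit vector $e_1$.

**Lemma 4.3 (Separation).** *There is a constant $C$ such that, for every sufficiently small $\delta$, there are $\sigma,c>0$ with the following property. For all $a$, $b$, $\mathcal Z$ and all pairs from Lemma 4.2, the four problems (4.3) belong to $\mathcal P(K,C,\delta)$. For $\tau\ne\tau'$, their targets satisfy*
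$$\|x_\tau-x_{\tau'}\|\ge c\,\theta^{ma},\qquad\|w_\tau-w_{\tau'}\|\ge c\,\theta^{mb},\qquad|\lambda_\tau-\lambda_{\tau'}|\ge c\,\theta^{m(a+b)} .$$

*Proof.* The matrices $A_i^\tau$ are uniformly bounded. Deleting the first row and column of (4.3) leaves a block triangular matrix with uniformly bounded inverse on $K\cup f(D_0)$. In a linear system with the bordered matrix, the last equation gives the first unknown. This submatrix then gives the next $n-1$ unknowns, and the first equation gives the last one. Thus (P1) holds. Condition (P2) holds because $e_1^*T'(\lambda_0)e_1=-\ell(f'(\lambda_0))$.

By (4.2), the Schur complement of the submatrix is $1-\ell-\tau\sigma^2\ell\,\Pi\tilde\Pi$. For small $\sigma$, Rouché's theorem and (4.1) show that there is exactly one eigenvalue $\lambda_\tau$ in $D_0$, and that
$$|\lambda_\tau-\lambda_0|\le\Gamma\sigma^2(3/4)^{a+b}. \tag{4.4}$$
Its right and left eigenvectors with first entry $1$ are within $\Gamma\sigma$ of $e_1$. So (P3) holds if $\sigma$ is a small fixed multiple of $\delta$.

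Each factor of $\Pi\circ f$ and $\tilde\Pi\circ f$ has a uniformly bounded logarithmic derivative near $\lambda_0$. The numbers $(a+b)(3/4)^{a+b}$ are bounded. By (4.4), the values of $\Pi$, $\tilde\Pi$, $\ell$, $Q_a$ and $\tilde Q_b$ at $f(\lambda_\tau)$ therefore equal their values at $z_0$ times $1+O(\sigma^2)$, uniformly in $a$ and $b$. Substitution in (4.3), together with (4.2), now gives
$$\begin{aligned}
\tilde o_b^Tx_\tau&=\tau\sigma\,\frac{\Pi(z_0)}{\tilde Q_b(z_0)}\,(1+O(\sigma^2)),\\
w_\tau^*o_a&=\tau\sigma\,\frac{\tilde\Pi(z_0)}{Q_a(z_0)}\,(1+O(\sigma^2)),\\
\lambda_\tau-\lambda_0&=-\tau\sigma^2\,\frac{\Pi(z_0)\tilde\Pi(z_0)}{\ell(f'(\lambda_0))}\,(1+O(\sigma^2)).
\end{aligned}$$
The claim follows from $|\tau-\tau'|\ge\sqrt2$, $|\Pi(z_0)|\ge\theta^{ma}$ and $|\tilde\Pi(z_0)|\ge\theta^{mb}$. $\square$

### 4.3. Answering the queries

*Proof of Theorem 4.1.* Set
$$a=\lfloor k/m\rfloor+1,\qquad b=\lfloor\tilde k/m\rfloor+1,\qquad\dim\mathcal Z=d(k+\tilde k)+2\nu .$$
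This fixes the space $\mathcal H$ on which (4.3) acts. Its dimension $n$ satisfies the stated bound, after enlarging $C$ if necessary.

We construct the pairs and a unitary map $U:\mathcal H\to\mathbb C^n$ so that the four problems with coefficients $UA_i^\tau U^*$ give the same answers to the method. As in [13], the map $U$ is built while the method runs.

*The state.* At each moment one block $\mathcal G_j$ of the first chain and one block $\tilde{\mathcal G}_{\tilde j}$ of the second are active. The earlier blocks are closed, and only their pairs have been chosen. The map $U$ is defined, and isometric, on
$$\mathcal E=\mathbb Ce_1\oplus\Big(\bigoplus_{q<j}\mathcal G_q\oplus V\Big)\oplus\Big(\bigoplus_{q<\tilde j}\tilde{\mathcal G}_q\oplus\tilde V\Big)\oplus\mathcal Z_0 .$$
Here $\mathcal Z_0\subset\mathcal Z$, and $V$ and $\tilde V$ are admissible subspaces of the *first* copies of $\mathcal F_N$ in the two active blocks. Initially $j=\tilde j=1$, $V=\tilde V=\mathbb C\varnothing$, $\mathcal Z_0=\{0\}$ and $Ue_1=e_1$.

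Let $p\in\mathcal E$ have components $p_V$ and $p_{\tilde V}$ in $V$ and $\tilde V$. Whatever pairs are chosen later,
$$\begin{aligned}
A_i^\tau p&=\Phi_ip+S_ip_V+(\psi_j^TS_ip_V)\,o_j,\\
(A_i^\tau)^*p&=\tilde\Phi_ip+S_ip_{\tilde V}+(\tilde\psi_{\tilde j}^{\,*}S_ip_{\tilde V})\,\tilde o_{\tilde j},
\end{aligned} \tag{4.5}$$
where the maps $\Phi_i,\tilde\Phi_i:\mathcal E\to\mathcal E$ depend neither on $\tau$ nor on the unchosen pairs. The first line follows by inspecting the summands of $\mathcal E$.

- The vector $e_1$ is mapped into the span of $e_1$ and $v_1$, and $\mathcal Z_0$ is annihilated.
- Closed blocks of the first chain are mapped into closed blocks and multiples of $v_j\in V$.
- The component $p_V$ produces the two explicit terms.
- The second chain is transposed. Its closed blocks are therefore mapped into closed blocks and $\mathbb Ce_1$. The same holds for $p_{\tilde V}$, apart from the term $S_i^Tp_{\tilde V}\in\tilde V$.
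- The term containing $\tau$ does not contribute, because $o_a\perp\mathcal E$.

Taking adjoints interchanges the roles of the two chains, which gives the second line.

*The answers.* When a query arrives, first enlarge $\mathcal Z_0$ and extend $U$ isometrically so that all query vectors lie in $U\mathcal E$. This uses at most one dimension of $\mathcal Z$ per vector. We identify the query vectors with their preimages under $U$.

To a scalar product we answer $q^*(\Phi_ip+S_ip_V)$. This is correct by (4.5), since $o_j\perp\mathcal E$.

For a right call $(p_1,\dots,p_d)$, put
$$u=\sum_iS_i(p_i)_V .$$
Replace $V$ by $V+\mathbb Cu$, extend $U$ isometrically, and answer $U(\sum_i\Phi_ip_i+u)$. After $q\le m$ right calls in a block, we have $V\subset\mathcal F_q$ and $\dim V\le q+1$. Moreover $S_i^Tu=(p_i)_V$, so $V$ remains admissible. By (4.5), the answer is correct provided that $\psi_j^Tu=0$.

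After the $m$th right call in $\mathcal G_j$, choose $(\psi_j,\chi_j)$ by applying Lemma 4.2 to $V$. Property (i) makes all $m$ answers correct. Then close $\mathcal G_j$, activate $\mathcal G_{j+1}$ with $V=\mathbb C\varnothing$, and extend $U$ to the enlarged $\mathcal E$. At most $a-1$ blocks are closed in this way. All extensions of $U$ exist because $\dim\mathcal H=n$.

Left calls are treated in the same way in the second chain. There Lemma 4.2 is applied to the complex conjugate of $\tilde V$, which is also admissible.

*Conclusion.* When the method stops, choose the pairs of the two active blocks as above. Choose any remaining pairs from Lemma 4.2 arbitrarily, and extend $U$ to a unitary map. All answers are then correct for all four values of $\tau$, so the method returns the same output on the four problems.

The class is invariant under unitary changes of basis, so Lemma 4.3 applies. Each of $\hat x$, $\hat w$ and $\hat\lambda$ is closer to its target than half the corresponding separation bound for at most one $\tau$. For at least one of the four values, none of them is. Since $ma\le k+m$ and $mb\le\tilde k+m$, this proves the theorem. $\square$

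## 5. Examples

Suppose that $\phi:\mathbb D\to K$ is analytic, with $\phi(0)=0$ and $\phi(t_0)=z_0$. The Schwarz lemma gives $E(\mathcal I_{\phi,j})\le|t_0|^j$. Together with Lemma 2.3, this yields
$$E_1\le\kappa\le|t_0| . \tag{5.1}$$

For instance, let $f_1(\lambda)=\lambda$, let $f$ be analytic on $\rho\bar{\mathbb D}$ with $\rho>|\lambda_0|$, and let $K=f(\rho\bar{\mathbb D})$. The choices $h=z_1/\rho$ and $\phi(t)=f(\rho t)$ give $\kappa=|\lambda_0|/\rho$. If the bound in (P1) is known only for $|\lambda|\le\rho$, the curve used in [6] is thus the right one.

If $K$ is convex, with $0$ and $z_0$ in its interior $\Omega$, then $\kappa=E_1$. Indeed, Lempert's theorem [11] states that the infimum of $|t_0|$ over disks in $\Omega$ equals the supremum of $|h(z_0)|$ over analytic $h:\Omega\to\mathbb D$ with $h(0)=0$. After a slight dilation, such an $h$ can be approximated on $K$ by polynomials.

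### 5.1. The number of solves is not determined by the degree

A count of degrees sees only the ideals $\mathfrak m^q$. On suitable domains, the corresponding extremal problem leads to the pluricomplex Green function [17]. For $d=1$ there are no other ideals of finite codimension. For $d=2$ the difference can be arbitrarily large.

**Proposition 5.1.** *Let $s\ge2$, $\phi(t)=(t^s,t^{s+1})$, $K=\phi(\bar{\mathbb D})$ and $z_0=\phi(t_0)$, where $0<|t_0|<1$. Then*
$$E(\mathfrak m^q)=|t_0|^{sq}\quad(q\ge1),\qquad\text{whereas}\qquad\kappa=|t_0| .$$

*Proof.* If $h\in\mathfrak m^q$, then $h\circ\phi=O(t^{sq})$. The Schwarz lemma and the choice $h=z_1^q$ give the first formula. By (5.1), $\kappa\le|t_0|$.

Let $\mathcal I$ have codimension $m$. Every power $t^i$ with $i\ge s^2$ is the composition of a monomial with $\phi$. Choose such monomials for $i=s^2,\dots,s^2+m$. A nontrivial linear combination $g$ of them lies in $\mathcal I$, and $g\circ\phi$ has order at most $s^2+m$.

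The series $t^{m+2s^2}/(g\circ\phi)$ then has order at least $s^2$, so it equals $g_1\circ\phi$ for some $g_1\in\mathcal O$. Thus $gg_1\in\mathcal I$ and $(gg_1)\circ\phi=t^{m+2s^2}$.

Delete from $gg_1$ all monomials whose composition with $\phi$ has degree greater than $(s+1)(m+2s^2)$. The deleted part lies in $\mathfrak m^m\subset\mathcal I$. What remains is a polynomial $h\in\mathcal I$ with $h\circ\phi=t^{m+2s^2}$. Hence $E_m\ge|t_0|^{m+2s^2}$, and $\kappa\ge|t_0|$. $\square$

A linear change of coordinates moves this example to any $z_0\ne0$. It therefore occurs for quadratic problems and for problems with one delay.

For $\gamma=\phi$, the vector $Y_i$ in (3.1) has degree at most $i/s$ in $A_1,A_2$. By Lemma 3.1, polynomials of degree less than $q$ solve the bordered system with error at most $C|t_0|^{sq}\|r\|$. A degree argument thus misses the exponent in Theorem 4.1 by the factor $s$.

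### 5.2. Stagnation of the infinite bi-Lanczos method

The choice $\gamma=f$ can be far from optimal. The next result applies, for example, to the functions $f(\lambda)=(\lambda^2,e^{-\lambda}-1)$ of [6, Section 4.1], with general coefficient matrices.

**Proposition 5.2.** *Let $d=2$, $f'(0)\ne0$ and $0<\varepsilon<1$. There are a set $K$ with $\kappa=\varepsilon$ and constants $C,c>0$ with the following property. For every sufficiently small $\delta$ and every $k\ge1$, the class $\mathcal P(K,C,\delta)$ contains a problem of size $4k+3$ on which $k$ steps of the infinite bi-Lanczos method, started with $x_0$ and $w_0$, either break down or produce*

- *right and left eigenvector approximations whose errors are at least $c\delta$, under any scaling, and*
- *eigenvalue approximations that are all at least $c\delta^2/k$ away from the target.*

*Proof.* Choose a linear form $\ell_0\ne0$ with $\ell_0(z_0)=0$ and $(\ell_0+\ell)(f'(0))\ne0$. Put
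$$g=\ell_0+\ell-\ell^2,\qquad K=\{z:\ g(z)=0,\ |\ell(z)|\le1/\varepsilon\}.$$
The set $K$ is a piece of a parabola through $0$ and $z_0$, parametrized by $t=\varepsilon\ell\in\bar{\mathbb D}$. Formula (5.1), with $h=\varepsilon\ell$, gives $\kappa=\varepsilon$.

Since $g\circ f$ has a simple zero at $0$, we can write $\ell\circ f=\sum_{j\ge1}\alpha_j(g\circ f)^j$ near $0$. Choose $\beta>0$ with $|\alpha_j|\le(\beta/2)^j$ for all $j$. Let $R(z)$ be the unit triangular pencil in the unknowns $p_0,\dots,p_{2k}$, $q_0,\dots,q_{2k-1}$ and $u$ whose rows are
$$p_0,\qquad q_j-\ell p_j,\qquad p_{j+1}-\beta\big((\ell_0+\ell)p_j-\ell q_j\big),\qquad u-\ell\Big(q_0-\sum_{j=1}^{2k}\alpha_j\beta^{-j}p_j\Big).$$
Its coefficient matrices are bounded independently of $k$. After elimination of $q_j$, the unknown $p_{j+1}$ is coupled to $p_j$ by the factor $\beta g$, which vanishes on $K$. So $R^{-1}$ is uniformly bounded on $K$, and hence on a fixed neighborhood of $K$.

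Let $v$ and $o$ be the unit vectors belonging to $p_0$ and $u$. Then
$$H:=o^TR^{-1}v=\ell\Big(\ell-\sum_{j=1}^{2k}\alpha_jg^j\Big),\qquad H(z_0)=1,\qquad H(f(\lambda))=O(\lambda^{2k+2}).$$
For $|\tau|=1$, take $M_0=I$, $x_0=w_0=e_1$ and
$$L_\tau=\begin{bmatrix}1-\ell&-\tau\sigma\ell\,o^T\\-\sigma\ell\,v&R\end{bmatrix}.$$
The Schur complement of $R$ is $D_\tau=1-\ell-\tau\sigma^2\ell^2H$. As in Lemma 4.3, the problem lies in $\mathcal P(K,C,\delta)$ if $\sigma$ is a small fixed multiple of $\delta$. The $o$-entry of $x_\tau$ and the $v$-entry of $w_\tau$ have modulus at least $\sigma/2$, and
$$\lambda_\tau=\lambda_0-\tau\sigma^2/\ell(f'(\lambda_0))+O(\sigma^4).$$

By the recurrences in [6, Section 3.2], the right eigenvector approximations after $k$ steps are combinations of the Taylor coefficients of $T(\lambda)^{-1}e_1$ of order at most $k$. The adjoints of the left approximations are combinations of the corresponding coefficients of $e_1^*T(\lambda)^{-1}$. The $o$-entry of the first function is $(\sigma\ell H/D_\tau)\circ f$, and the $v$-entry of the second is $\tau$ times this. Both are $O(\lambda^{2k+2})$. These entries therefore vanish in all approximations, which proves the first claim.

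The Ritz values after $k$ steps are determined by the first $2k$ moments of the Lanczos process. For the starting vectors of [6, Section 3.2], these moments are the Taylor coefficients of orders $1,\dots,2k$ of
$$e_1^*T(\lambda)^{-1}e_1=\frac1{1-\ell(f(\lambda))}+O(\lambda^{2k+2}).$$
They do not depend on $\tau$. The eigenvalues $\lambda_\tau$, $|\tau|=1$, form a connected set whose diameter is at least a constant times $\sigma^2$. For small $c$, this set cannot be covered by $k$ disks of radius $c\delta^2/k$. Some $\tau$ therefore satisfies the second claim. $\square$

For small $\delta$, the method of Theorem 3.2 converges on the same problems with any prescribed factor $\theta\in(\varepsilon,1)$ per solve, with constants independent of their size.

## 6. Discussion, conclusions and outlook

We have determined the limiting worst-case convergence factor per solve for deterministic methods that access an NEP as the infinite bi-Lanczos method does. Generating Taylor coefficients along a single curve loses nothing in this sense, but the curve has to be adapted to $K$, and the curve $f$ can be arbitrarily poor. The exponent $k+\tilde k$ in the eigenvalue error agrees with the faster convergence per iteration observed in [6]. It also shows that, in the worst case, a solve with $M(0)^*$ is worth as much for the eigenvalue as a solve with $M(0)$, and does not improve the factor for the right eigenvector.

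The results are local and assume exact arithmetic. The constant $C$ in Theorem 4.1 depends on $\theta$, so a class with a fixed $C$ may allow a factor smaller than $\kappa$. Theorem 2.5 proves that good curves exist but does not construct them. Algorithm 1 uses fixed weights, and we have not shown that the Ritz values of a two-sided Lanczos process along the same curve converge equally fast. Finally, the blocks in Section 4 are chosen in response to the method. Whether a randomized method can achieve a factor below $\kappa$, for instance on the sets of Proposition 5.1, remains open.
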